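# Sharp Limits on Program Evaluation with Discretized Remotely Sensed Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rambachan, Singh, and Viviano identify treatment effects from satellite images by assuming that the distribution of the image, given the outcome, is stable. Their estimator uses discrete outcomes, which are often made by cutting a continuous variable such as consumption. We determine what can be learned when stability holds only for the continuous variable. Throughout, labels come from the control population, treatment shifts the continuous variable in likelihood ratio order, and designated image scores increase with it on average. For binary labels, we characterize the identified set by a linear program. When the data fit the binary model exactly, and the scores are relevant and ordered by the best predictor, that set is $[\kappa\theta^*,\theta^*]$. Here $\theta^*>0$ is their estimand and $\kappa$ is Cohen's kappa of the best prevalence-matched classifier. No method can narrow this interval with the same data. Finer labels can help very little. For a uniform variable, a linear treatment tilt, and Gaussian noise in the image, $K$ equal brackets leave an identified set of diameter of exact order $(\log K)^{-2}$ for a threshold outcome and $(\log K)^{-3}$ for a piecewise linear continuous outcome.

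Keywords: Causal inference, discretization, misclassification, partial identification, satellite images.

## 1 Introduction

Many experiments now measure impact with remotely sensed variables (RSVs). Common practice trains a predictor of the outcome on labeled images and compares average predictions across treatment arms. Rambachan, Singh, and Viviano (2025) show that this practice is biased when the outcome causes the image. Their correction divides the effect of the treatment on an image score by the effect of the outcome on that score. For a binary outcome, any relevant score works, and inference needs no rate conditions.

Without labels for treated units, the correction requires that treated and untreated units with the same outcome produce the same distribution of images. In their poverty application, the outcome indicates whether a village is in the bottom quartile of consumption. For continuous outcomes, they suggest binning and assuming stability within bins. A camera, however, responds to consumption on both sides of a poverty line. A program that raises consumption changes how poor the remaining poor villages are, and hence how they look. We ask how much of their result survives, for their method or any other, when stability holds before discretization.

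We study a favorable design. The labeled sample is drawn from the control population, the treatment raises the continuous variable in likelihood ratio order, and the researcher knows some image scores whose means increase with that variable.

Our main contribution is the sharp identified set for a binary outcome. Four latent types suffice to reproduce the data and any feasible effect, so the set is given by a linear program. The corrected estimand, formed from an increasing score, is an upper bound. Common practice gives a lower bound.

The set has a closed form in the case that appears most reassuring. Suppose that every overidentifying restriction of the binary model holds, so all relevant scores return the same value $\theta^*>0$. Under a mild condition on the designated scores, the identified set is

$$[\kappa\theta^*,\ \theta^*],$$

where $\kappa$ is Cohen's kappa for the most accurate classifier that matches the control prevalence. If $\kappa=1/2$, the corrected estimand may be twice the true effect. No test based on these data can detect this, at any sample size. If labels may also be noisy, the lower endpoint falls to exactly the estimand of common practice.

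The overstatement also appears in ordinary models. Take normal consumption, normal noise, a median cutoff, and the best predictor as the score. The correction is then more biased than common practice whenever the image explains more than half of the variance of consumption.

Our secondary contribution concerns finer labels. Under stability within bins, the bias from using $K$ bins is $O(1/K)$. We give a smooth example, with Gaussian noise of any fixed positive variance, in which the identified set shrinks only as a power of $1/\log K$, and we find the exact power. Exact labels would point identify the effect in this example.

Finally, we give a finite-sample confidence set based on the two bounds. It requires no rate condition on the learned scores.

### 1.1 Related Work

Our results do not contradict the theorems of Rambachan et al. (2025), which assume stability for the discretized outcome. Their Appendix F acknowledges that this assumption is more restrictive, and their Remark 3 raises the question of bounds under violations. We follow the numbering of their October 2025 draft. The June 2026 revision bounds discretization bias under a continuity condition on the sensor. Our lower bound uses uniformly Lipschitz sensors, so Lipschitz continuity alone cannot deliver a polynomial rate in $K$.

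The binary correction is a version of the estimator of Rogan and Gladen (1978), called the adjusted count or ratio estimator in machine learning (Forman, 2008; Vaz et al., 2019). Tasche (2014) relates it to averages of predicted probabilities. Epidemiologists have long known that dichotomizing a trait makes error rates vary across populations (Ransohoff and Feinstein, 1978; Flegal et al., 1991; Brenner and Gefeller, 1997). That mechanism is theirs. To our knowledge, the sharp sets and the rates in $K$ are new.

The bracket resembles the direct and reverse regression bounds of Frisch (1934). Later work derives bounds under misclassification and interval data (Bollinger, 1996; Manski and Tamer, 2002; Molinari, 2008), and uses monotonicity to sign the bias from coarsened confounders (Ogburn and VanderWeele, 2013). Recent papers study partial identification with machine-learned proxies (Li, 2026), discretized covariates (Liu, 2026), and the confusion of pre- and post-outcome surrogates in linear regression (Chen et al., 2026). In our problem, the coarsened variable is the one through which treatment affects the image, and it has no labels in the treated arm.

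Our tools are classical. The lower end of the bracket is a Neyman–Pearson argument under a monotone likelihood ratio (Karlin and Rubin, 1956). The rate in $K$ combines moment matching (Lepski et al., 1999) with the one-sided Tauberian methods of Freud and Ganelius (see Korevaar, 2004). Logarithmic rates in the sample size are familiar from Gaussian deconvolution (Carroll and Hall, 1988; Fan, 1991). Ours are rates in the resolution of the labels, and they hold with unlimited data.

## 2 Model and Assumptions

### 2.1 Goal: Effects on a Thresholded Outcome

Each unit has a binary treatment $D$, a real variable $U$, and an RSV $R$ with values in a standard Borel space. We think of $U$ as log consumption or burn severity. It is never recorded. The outcome is $Y=1\{U>c\}$.

Let $P_d$ be the distribution of the potential value $U(d)$. The causal parameter is

$$\theta:=P_1(U>c)-\mu,\qquad \mu:=P_0(U>c)\in(0,1).$$

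We omit covariates. The results can be applied within strata.

**Assumption 1** (Design). Treatment is randomized, with no spillovers. We observe independent draws of $(Y,R)$ from the control population and of $R$ from the treated population.

This design arises when the labeled sample is chosen at random and left untreated, as in Proposition B.3 of Rambachan et al. (2025). It removes any difference between the labeled and control populations. Additional unlabeled control images do not affect identification.

Write $\mathbb E_0$ for expectation under control. The data identify $\mu$, the control distribution $F_y$ of $R$ given $Y=y$, and the treated distribution $G$ of $R$. Let

$$F:=(1-\mu)F_0+\mu F_1,\qquad \eta:=\eta(R):=\mathbb E_0(Y\mid R).$$

For a finite measure $\nu$, write $\nu(H)=\int H\,d\nu$ and $|\nu|=\nu(1)$. The estimand of common practice, and the corrected estimand with representation $H$, are

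$$\widetilde\theta:=G(\eta)-F(\eta),\qquad \theta_H:=\frac{G(H)-F(H)}{F_1(H)-F_0(H)}.$$

### 2.2 Main Assumptions: Stability before Thresholding, and Order

**Assumption 2** (Stability given $U$). The conditional distribution $Q(\cdot\mid u)$ of $R$ given $U=u$ is the same for all samples and treatment arms.

Assumption 2 combines the stability and no-direct-effect conditions of Rambachan et al. (2025), with $U$ in place of $Y$. We call $Q$ the sensor.

Fix a class $\mathcal H$ of bounded functions of $R$, and let $m_H(u):=\int H\,dQ(\cdot\mid u)$.

**Assumption 3** (Order). On a set that has probability one in both arms:

i. Ordered treatment: the likelihood ratio $W(u):=dP_1/dP_0\in[0,\infty]$ is nondecreasing.

ii. Ordered sensor: $m_H(u)$ is nondecreasing for every $H\in\mathcal H$.

Assumption 3(i) holds for an upward shift of any log-concave density. One example is a proportional increase in lognormal consumption. A treatment that lowers $U$ is handled by reversing signs.

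Assumption 3(ii) says, for instance, that richer villages are brighter on average. The class $\mathcal H$ may contain a single score or many, and other features of the image are unrestricted.

**Definition 1** (Identified set). $\Theta$ is the set of values of $\theta$ over all models $(P_0,P_1,Q,c)$ that satisfy Assumptions 1–3 and generate $(\mu,F_0,F_1,G)$.

## 3 Main Result: Sharp Bounds

### 3.1 The Correction may be More Biased than Common Practice

**Proposition 1** (Overcorrection). Let $U(d)\sim\mathcal N(\tau d,1)$ with $\tau>0$, and let $c=0$. Let $R=\rho U+\sqrt{1-\rho^2}\,\epsilon$, where $\rho\in(0,1)$ and $\epsilon$ is independent standard normal noise. Then

$$1>\frac{\widetilde\theta}{\theta}\ge\rho^2,\qquad \frac{\theta_\eta}{\theta}\ge\frac{\pi\rho^2}{2\arcsin\rho^2}>1,$$

and both weak inequalities become equalities as $\tau\downarrow0$. If $\rho^2>1/2$, then $\theta_\eta-\theta>\theta-\widetilde\theta$ for every $\tau>0$. The ratio of these two biases diverges as $\rho\uparrow1$.

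The choice $H=\eta$ is natural: at a zero effect, the efficient representation of Rambachan et al. (2025) is proportional to $\eta-\mu$. Table 1 reports magnitudes.

Table 1: Estimand divided by the true effect in Proposition 1, as $\tau\downarrow0$.

| Variance of $U$ explained, $\rho^2$ | 0.30 | 0.50 | 0.70 | 0.90 | 0.99 |
|---|---|---|---|---|---|
| Common practice, $\widetilde\theta$ | 0.30 | 0.50 | 0.70 | 0.90 | 0.99 |
| Uncorrected effect on $1\{R>0\}$ | 0.55 | 0.71 | 0.84 | 0.95 | 0.99 |
| Corrected estimand, $\theta_\eta$ | 1.55 | 1.50 | 1.42 | 1.26 | 1.09 |

An accurate sensor makes its mistakes near the cutoff, where false positives and false negatives nearly cancel in both arms. The correction treats every mistake as a source of attenuation, so it scales the estimate up too far.

### 3.2 Main Result: The Identified Set

We now ask what any method could recover. The unknown distributions and the unknown sensor enter the data as a product, but the problem has an exact linear description.

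**Theorem 1** (Identification as a linear program). Suppose Assumptions 1–3 hold. Then $\vartheta\in\Theta$ if and only if there exist $\lambda\ge0$ and finite nonnegative measures $a,b$ such that

$$G=b+\lambda\mu F_1+a,\qquad b\le\lambda(1-\mu)F_0,\qquad |b|=1-\mu-\vartheta,\tag{1}$$

and, for all $H\in\mathcal H$,

$$|b|F_0(H)\le b(H)\le|b|F_1(H),\qquad |a|F_1(H)\le a(H).\tag{2}$$

In particular, $\Theta$ is an interval, and each of its points arises from a model in which $U$ takes at most four values.

Here $\lambda$ is the likelihood ratio at the cutoff. The measure $b$ describes the images of treated units below the cutoff. The measure $a$ describes the treated mass above the cutoff in excess of $\lambda$ times the control mass.

Call a measurable function $A(R)\in[0,1]$ a classifier.

**Corollary 1** (Bracketing). Suppose Assumptions 1–3 hold. Then $\theta\ge0$. For every classifier $A$, with $q:=F(A)$, and every $H\in\mathcal H$,

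$$G(A)-F(A)\le\theta\max\Big\{\frac q\mu,\frac{1-q}{1-\mu}\Big\},\qquad \theta\{F_1(H)-F_0(H)\}\le G(H)-F(H).\tag{3}$$

Hence $\widetilde\theta\le\theta\le\theta_H$ whenever $H\in\mathcal H$ and $F_1(H)>F_0(H)$. The upper inequality is strict if $P_0$ is atomless and $W$ and $m_H$ are strictly increasing.

The lower bound in (3) uses no property of the classifier. The upper bound needs Assumption 3(ii): if $\mathcal H$ is empty, then $(\lambda,a,b)=(0,G,0)$ is feasible, so $1-\mu\in\Theta$.

One might hope that $\Theta$ is small when the binary model fits well. The best possible fit is

$$G=F+\theta^*(F_1-F_0)\quad\text{for some }\theta^*\in(0,1-\mu).\tag{4}$$

This is the conditional moment restriction in Theorem 1 of Rambachan et al. (2025), written in terms of distributions. Under (4), $\theta_H=\theta^*$ for every relevant $H$.

Choose $t^*,\gamma^*\in[0,1]$ so that the classifier $A^*:=1\{\eta>t^*\}+\gamma^*1\{\eta=t^*\}$ satisfies $F(A^*)=\mu$. It is the most accurate classifier that matches the control prevalence. Define

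$$\kappa:=F_1(A^*)-F_0(A^*).$$

Because the prevalences match, $\kappa$ is the agreement coefficient of Cohen (1960).

**Theorem 2** (Identified set under exact fit). Suppose the data satisfy (4). Suppose $\mathbb E_0(H\mid\eta)$ is nondecreasing in $\eta$ for every $H\in\mathcal H$, and $F_1(H)>F_0(H)$ for at least one. Then

$$\Theta=[\kappa\theta^*,\ \theta^*].$$

Every point arises from a model in which $U(0)$ is uniform on $[0,1]$ and

$$1-\frac{\theta^*}{1-\mu}\le W\le1+\frac{\theta^*}{\mu}.$$

The upper endpoint arises from a model in which stability holds given $Y$.

The condition on $\mathcal H$ covers both $\mathcal H=\{\eta\}$ and the class of all bounded nondecreasing functions of $\eta$. The displayed range for $W$ is exactly the range of the likelihood ratio of $Y$ in the binary model. The width of $\Theta$ is therefore not caused by poor overlap.

The model at the lower endpoint has poor, borderline, and rich villages. The cutoff passes through the borderline group, whose members look alike on either side of it. The proof chooses these groups so that the treated images satisfy (4) exactly, whatever the dimension of $R$.

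**Remark 1** (Binary RSVs). Let $R$ be a binary classifier with $F(R)=\mu$ and $\beta:=F_1(R)-F_0(R)>0$, and let $\mathcal H=\{R\}$. Then (4) holds whenever $\theta_R\in(0,1-\mu)$, and $\kappa=\beta$. The identified set runs exactly from the uncorrected effect on $R$ to the corrected effect. For scale, the values $0.079$ and $\beta=0.53$ in Table 2 of Rambachan et al. (2025) would give roughly $[0.08,0.15]$. This is only an illustration, since their labels cover both arms and their classifier need not match the prevalence.

### 3.3 Diagnostics Cannot Close the Gap without Treated Labels

Let $M^{\rm hi}$ and $M^{\rm lo}$ be the endpoint models constructed in the proof of Theorem 2. Stability given $Y$ holds in the first. It fails in the second when $\kappa<1$.

**Corollary 2** (Lower bounds for all methods). Suppose the conditions of Theorem 2 hold. At any sample sizes:

i. Every estimator has mean absolute error at least $(1-\kappa)\theta^*/2$ in one of the two models.

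ii. Every confidence interval with coverage $1-\alpha$ in both models contains $[\kappa\theta^*,\theta^*]$ with probability at least $1-2\alpha$.

iii. Suppose $Y$ is also recorded for $m\ge0$ randomly sampled treated units. The rejection probabilities of any test in the two models differ by at most

$$\sqrt{\frac{m(1-\kappa)\theta^{*2}}{2\mu(1-\mu-\theta^*)}}.$$

With $m=0$, power equals size. For small effects, useful power requires $m$ of order at least $\mu(1-\mu)/\{(1-\kappa)\theta^{*2}\}$. A conventional survey detects the effect itself with order $\mu(1-\mu)/\theta^{*2}$ units per arm. Up to constants, checking stability given $Y$ with randomly sampled labels is thus at least as costly as that survey.

### 3.4 With Noisy Labels, Common Practice is the Lower Endpoint

Survey labels also contain error. Replace $Y=1\{U>c\}$ by

$$\Pr(Y=1\mid U,R,D)=p(U),\qquad p\text{ unknown and nondecreasing},\tag{5}$$

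and let $\theta$ be the effect on this $Y$.

**Proposition 2** (Noisy labels). Consider models that satisfy Assumptions 1–3 and (5), with $W$ finite. In each of them, $\widetilde\theta\le\theta\le\theta_H$ for every $H\in\mathcal H$ with $F_1(H)>F_0(H)$. Under the conditions of Theorem 2, the identified set over these models is

$$[\widetilde\theta,\ \theta^*],\qquad\text{where }\ \widetilde\theta=\theta^*\,\frac{\operatorname{Var}_0(\eta)}{\operatorname{Var}_0(Y)}.$$

Every model in Proposition 2 has an image caused by the underlying economic state. That causal direction alone therefore does not imply that common practice is biased.

## 4 Finer Labels may Help Only Logarithmically

A natural response is to record the outcome in more brackets. We study this response in a smooth example.

Let $U(0)$ be uniform on $[-1,1]$, and suppose the researcher knows this. Labels report which of $K$ equal brackets contains $U$. Fix $\tau\in(0,1)$ and $\sigma>0$, and generate the data from

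$$W(u)=1+\tau u,\qquad R\mid U=u\ \sim\ \mathcal N(u,\sigma^2).\tag{6}$$

The researcher does not know (6). She maintains Assumptions 1 and 2, with bracket labels in place of binary labels. She also assumes that $P_1$ has a nondecreasing density on $[-1,1]$ and that $R$ is stochastically nondecreasing in $U$.

Consider a threshold outcome and a continuous outcome:

$$g_0(U):=1\{U>0\},\qquad g_1(U):=U+\max(U,0).$$

The second is a strictly increasing function of $U$, so stability holds given that outcome. It describes a sensor whose response flattens at higher outcome values. Let $\Theta_{j,K}$ be the identified set for the average effect on $g_j(U)$.

**Theorem 3** (Exact rate in the number of brackets). There are positive constants $c_1,c_2,K_0$, depending only on $(\tau,\sigma)$, such that for $j\in\{0,1\}$ and $K\ge K_0$,

$$\frac{c_1}{(\log K)^{j+2}}\le\operatorname{diam}\Theta_{j,K}\le\frac{c_2}{(\log K)^{j+2}}.$$

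The lower bound continues to hold if $W$ and the sensor density must be Lipschitz in $u$, with a sufficiently large constant that does not depend on $K$.

Two comparisons help to interpret this rate. If labels recorded $U$ exactly, they would reveal the Gaussian sensor, and deconvolution would identify both effects. If stability held within brackets, the argument of Proposition F.2 in Rambachan et al. (2025) would bound the binning bias for $g_1$ by $4/K$. Under stability given the continuous outcome, no method can guarantee an error of order $K^{-a}$ for any $a>0$.

The lower bound adds to $W$ an oscillation with about $\log K$ vanishing moments. This changes the effect by a power of $1/\log K$, but changes the image distribution only by a power of $1/K$. A small change to the sensor inside the two outer brackets cancels the latter exactly, and the labels cannot reveal it.

## 5 Inference

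We return to binary threshold labels. The bounds in (3) involve only six means, so learned scores are easy to accommodate.

**Algorithm 1** (Confidence set).

1. On a training fold, learn any classifier $A$ and any $[0,1]$-valued $H\in\mathcal H$.
2. On a separate fold with at least $n$ labeled controls and $n$ treated units, estimate $\mu$, $q=F(A)$, $G(A)$, $F(H)$, $G(H)$, and $\mathbb E_0(YH)$ by sample means.
3. Set $\varepsilon_n=\sqrt{\log(12/\alpha)/(2n)}$. Retain $\vartheta\in[0,1]$ if some values of the six means, each in $[0,1]$ and within $\varepsilon_n$ of its estimate, satisfy

$$\mu(1-\mu)\{G(A)-q\}\le\vartheta\max\{q(1-\mu),(1-q)\mu\},$$

$$\vartheta\{\mathbb E_0(YH)-\mu F(H)\}\le\mu(1-\mu)\{G(H)-F(H)\}.$$

Let $\ell_A:=\{G(A)-q\}/\max\{q/\mu,(1-q)/(1-\mu)\}$ be the population lower bound.

**Proposition 3** (Inference without rate conditions). Suppose Assumptions 1–3 hold, and condition on the training fold. With probability at least $1-\alpha$, the retained set contains $\theta$. On the same event, if $v:=\operatorname{Cov}_0(Y,H)>0$, the set is contained in

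$$[\ell_A-C\varepsilon_n/v,\ \ \theta_H+C\varepsilon_n/v]$$

for an absolute constant $C$.

Under the conditions of Theorem 2, the choice $A=A^*$ gives $[\ell_A,\theta_H]=\Theta$. A poorly learned $A$ costs width but not coverage. The requirement $H\in\mathcal H$ is substantive. It can be met by learning a nondecreasing transformation of a score that is stochastically increasing in $U$.

## 6 Recommendations for Practice

These recommendations apply when labels come from the control population and Assumption 3 is credible. We have not established the bounds for labeled samples from other populations.

**Step 1: Decide at what level stability is plausible.** Stability given a binary label is credible when units with the same label look alike regardless of severity. It needs a separate argument when the label is a cutoff in a continuous quantity.

**Step 2: Report both ends of the bracket.** Report the corrected estimate together with the uncorrected effect on a prevalence-matched classifier. Agreement among corrected estimates from different representations does not justify dropping the lower end.

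**Step 3: Judge a sensor by $\kappa$, and keep exact labels.** Under Theorem 2, $1-\kappa$ is the share of the corrected estimate that the data cannot confirm. The coefficient $\kappa$ depends only on the control population, so it can be assessed before the experiment. Theorem 3 shows that even fine brackets can lose much of the identifying information in exact labels.

# Appendix Materials

Appendix A proves Proposition 1. Appendix B proves the identification results for binary labels, Appendix C proves Theorem 3, and Appendix D proves Proposition 3. We repeatedly use Chebyshev's association inequality: two nondecreasing functions of one real random variable have nonnegative covariance.

## A Proof of Proposition 1

Under control, $U\mid R\sim\mathcal N(\rho R,1-\rho^2)$, so $\eta=\Phi(\rho R/\sqrt{1-\rho^2})$. Under treatment, $R\sim\mathcal N(\rho\tau,1)$. Therefore

$$\theta=\Phi(\tau)-\tfrac12,\qquad\widetilde\theta=\Phi(\rho^2\tau)-\tfrac12,$$

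and the effect on $1\{R>0\}$ is $\Phi(\rho\tau)-\frac12$.

Under control, two conditionally independent copies of $U$ given $R$ are jointly normal with correlation $\rho^2$. The orthant formula gives $\mathbb E_0\eta^2=\frac14+\frac1{2\pi}\arcsin\rho^2$. Hence

$$F_1(\eta)-F_0(\eta)=\frac{\operatorname{Var}_0(\eta)}{\operatorname{Var}_0(Y)}=\frac2\pi\arcsin\rho^2.$$

Concavity of $\Phi$ on $[0,\infty)$ gives $\widetilde\theta\ge\rho^2\theta$, and $\widetilde\theta/\theta\to\rho^2$ as $\tau\downarrow0$. Together with $\arcsin x<\pi x/2$ on $(0,1)$, this proves the displayed inequalities.

With $x=\rho^2$, those inequalities imply

$$\frac{\theta_\eta-\theta}{\theta-\widetilde\theta}\ge\frac{\pi x/(2\arcsin x)-1}{1-x}.$$

The right side diverges as $x\uparrow1$, because $\pi/2-\arcsin x\sim\sqrt{2(1-x)}$. It exceeds one exactly when

$$h(x):=\frac{\pi x}{2(2-x)}-\arcsin x>0.$$

We have $h(1/2)=h(1)=0$. The derivative $h'$ has the sign of $\pi^2(1-x^2)-(2-x)^4$, which is concave, positive at $1/2$, and negative at $1$. So $h$ first increases and then decreases, and is positive on $(1/2,1)$. □

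## B Identification Proofs

### B.1 Proof of Theorem 1

1. *Necessity.* Take a model with effect $\vartheta$. Since $P_0(U>c)>0$, there is a finite $\lambda\ge0$ with $W\le\lambda$ on $\{u\le c\}$ and $W\ge\lambda$ on $\{u>c\}$. Define

$$b:=\int_{u\le c}Q(\cdot\mid u)\,dP_1(u),\qquad a:=\int_{u>c}Q(\cdot\mid u)\,d(P_1-\lambda P_0)(u).$$

These measures are nonnegative and satisfy (1).

Fix $H\in\mathcal H$. The association inequality for $W$ and $m_H$, under $P_0(\cdot\mid U\le c)$, gives $b(H)\ge|b|F_0(H)$. Below the cutoff $m_H\le F_1(H)$, which gives $b(H)\le|b|F_1(H)$.

Now split $a$ according to whether $W$ is finite. For the finite part, apply the association inequality to $W-\lambda$ and $m_H$ under $P_0(\cdot\mid U>c)$. The set $\{W=\infty\}$ lies above $P_0$-almost every point, so $m_H\ge F_1(H)$ there. Adding the two parts gives $a(H)\ge|a|F_1(H)$.

2. *Sufficiency.* Take $(\lambda,a,b)$ satisfying (1) and (2), and read $b/\lambda$ as zero if $\lambda=0$. Let $c=2$, and define the joint distribution of $(U,R)$ in each arm by the following measures.

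| | $U=1$ | $U=2$ | $U=3$ | $U=4$ |
|---|---|---|---|---|
| Control | $(1-\mu)F_0-b/\lambda$ | $b/\lambda$ | $\mu F_1$ | $0$ |
| Treated | $0$ | $b$ | $\lambda\mu F_1$ | $a$ |
| $W$ | $0$ | $\lambda$ | $\lambda$ | $\infty$ |

Discard any column that has no mass in either arm. Within each column the measures are proportional, so Assumption 2 holds. Assumption 3(i) is immediate. The model generates the data and has effect $1-|b|-\mu=\vartheta$.

By (2), $F_0(H)\le m_H(2)\le F_1(H)=m_H(3)\le m_H(4)$. Since $F_0(H)$ is an average of $m_H(1)$ and $m_H(2)$, we also have $m_H(1)\le F_0(H)$. If the second column is absent, use $F_0(H)\le F_1(H)$, which holds because the data come from a model satisfying Assumption 3. Thus Assumption 3(ii) holds.

3. The constraints are linear in $(\lambda,a,b,\vartheta)$, so $\Theta$ is convex. □

### B.2 Proof of Corollary 1

Apply Theorem 1 at $\vartheta=\theta$. Taking total masses in (1) gives $\lambda\mu+|a|=\mu+\theta$ and $1-\mu-\theta\le\lambda(1-\mu)$. Hence

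$$-\frac{\theta}{1-\mu}\le\lambda-1\le\frac\theta\mu,$$

which implies $\theta\ge0$. Also by (1), $G(A)\le\lambda q+|a|$, so

$$G(A)-q\le\theta+(\lambda-1)(q-\mu).$$

Use the upper bound on $\lambda-1$ if $q\ge\mu$, and the lower bound otherwise. This proves the first part of (3). Taking $A=\eta$, for which $q=\mu$, gives $\widetilde\theta\le\theta$.

By (1) and (2), $G(H)\ge(1-\mu-\theta)F_0(H)+(\mu+\theta)F_1(H)$. This is the second part of (3). Under the stated strictness conditions, the association inequality for $b(H)$ is strict. □

### B.3 Proof of Theorem 2

1. *Containment.* By (4), $G(A^*)-F(A^*)=\kappa\theta^*$, and $\theta_H=\theta^*$ for a relevant $H\in\mathcal H$. Corollary 1 gives $\Theta\subseteq[\kappa\theta^*,\theta^*]$.

2. *Construction.* Let

$$B:=\frac{\theta^*}{\mu(1-\mu)},\qquad w(x):=1+B(x-\mu).$$

On $[0,1]$, the function $w$ is positive and increasing, and its range is the one stated for $W$. Since $dF_1/dF=\eta/\mu$ and $dF_0/dF=(1-\eta)/(1-\mu)$, condition (4) says that $dG/dF=w(\eta)$.

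Fix $t\in(0,1)$. Under control, draw $R\sim F$. Given $R$, draw $V\in\{0,t,1\}$ with respective probabilities

$$\Big(1-\frac\eta t\Big)_+,\qquad\min\Big\{\frac\eta t,\frac{1-\eta}{1-t}\Big\},\qquad\frac{(\eta-t)_+}{1-t}.\tag{7}$$

Then $\mathbb E_0(V\mid R)=\eta$. Given $(R,V)$, draw $Y\sim\text{Bernoulli}(V)$. The pair $(Y,R)$ has the observed control distribution.

List the possible values of $(V,Y)$ in the order $(0,0),(t,0),(t,1),(1,1)$. Assign them consecutive subintervals of $[0,1]$ whose lengths equal their probabilities. Draw $U$ uniformly from the assigned subinterval, independently of $R$ given $(V,Y)$. Then $U$ is uniform, $Y=1\{U>1-\mu\}$, and $V$ is a nondecreasing function of $U$.

Define the treated distribution by reweighting this joint distribution by $W=w(V)$. The weight has mean one and is a nondecreasing function of $U$, so Assumptions 2 and 3(i) hold. The treated density of $R$ relative to $F$ is $\mathbb E_0\{w(V)\mid R\}=w(\eta)$, as required.

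3. *The sensor is ordered.* The distribution of $R$ given $U$ depends only on $V$. In (7), the ratio of each probability to an earlier one is nondecreasing in $\eta$, allowing the value $\infty$ and ignoring points where both vanish. Hence the distribution of $\eta$ given $V$ increases in likelihood ratio order, and so in stochastic order. Because (7) depends on $R$ only through $\eta$,

$$\mathbb E_0(H\mid V)=\mathbb E_0\{\mathbb E_0(H\mid\eta)\mid V\}.$$

This is nondecreasing in $V$, so Assumption 3(ii) holds.

4. *The effect.* In this model,

$$\theta=\operatorname{Cov}_0\{w(V),Y\}=B\operatorname{Var}_0(V)=\theta^*-B\,e(t),$$

where

$$e(t):=\mathbb E_0\{V(1-V)\}=\mathbb E_0\min\{(1-t)\eta,\ t(1-\eta)\}.$$

For $t\in\{0,1\}$, instead draw $V\sim\text{Bernoulli}(\eta)$, so that $Y=V$. Steps 2 and 3 still apply, $e(t)=0$, and stability holds given $Y$. Call this model $M^{\rm hi}$.

The function $e$ is continuous on $[0,1]$. From $F(A^*)=\mu$ and the definition of $\kappa$,

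$$\mathbb E_0\{\eta(1-A^*)\}=\mathbb E_0\{(1-\eta)A^*\}=(1-\kappa)\mu(1-\mu).$$

At $t=t^*$, the minimum inside $e(t)$ equals $(1-t^*)\eta(1-A^*)+t^*(1-\eta)A^*$. Thus $e(t^*)=(1-\kappa)\mu(1-\mu)$, and the effect is $\kappa\theta^*$. Call this model $M^{\rm lo}$. By continuity, the models with $t\in[0,t^*]$ attain every value in $[\kappa\theta^*,\theta^*]$. □

### B.4 Proof of Corollary 2

The two models generate the same distribution of the data. Statement (i) follows from the triangle inequality, and statement (ii) from a union bound.

For (iii), consider the treated distribution of $(Y,R)$. Its density relative to the control distribution is $w(Y)$ in $M^{\rm hi}$ and $\mathbb E_0\{w(V)\mid Y,R\}$ in $M^{\rm lo}$. By Jensen's inequality, the $\chi^2$ divergence of the latter from the former is at most

$$\frac{B^2\,\mathbb E_0(V-Y)^2}{w(0)}=\frac{B^2e(t^*)}{w(0)}=\frac{(1-\kappa)\theta^{*2}}{\mu(1-\mu-\theta^*)}.$$

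All other observations have the same distribution in both models. The Kullback–Leibler divergence of the full sample is therefore at most $m$ times this quantity. Pinsker's inequality completes the proof. □

### B.5 Proof of Proposition 2

1. *Upper bound.* By (5), $\mathbb E_0\{m_H(U)\mid Y=y\}=F_y(H)$ and $\theta=\operatorname{Cov}_0(W,Y)$. The law of total covariance gives

$$G(H)-F(H)=\operatorname{Cov}_0(W,m_H)=\mathbb E_0\operatorname{Cov}_0(W,m_H\mid Y)+\theta\{F_1(H)-F_0(H)\}.$$

The conditional covariance is nonnegative by the association inequality.

2. *Lower bound.* We have $\eta=\mathbb E_0\{p(U)\mid R\}$ and $m_\eta(U)=\mathbb E_0(\eta\mid U)$. Two applications of Jensen's inequality give $\mathbb E_0(m_\eta-s)_+\le\mathbb E_0(p-s)_+$ for every $s$.

For $x\ge0$, the set $J=\{W>x\}$ is an upper interval. Choose $s$ with $p\ge s$ on $J$ and $p\le s$ off $J$. Then

$$\mathbb E_0(m_\eta1_J)\le sP_0(J)+\mathbb E_0(m_\eta-s)_+\le sP_0(J)+\mathbb E_0(p-s)_+=\mathbb E_0(p1_J).$$

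Integrating over $x$ gives $G(\eta)\le\mu+\theta$, that is, $\widetilde\theta\le\theta$.

3. *Sharpness.* Under (4), $\widetilde\theta=B\operatorname{Var}_0(\eta)$. Fix $t\in[0,1]$ and draw $R\sim F$. If $\eta\ge t$, set $U=\eta$. Otherwise, draw $U\in\{0,t\}$ with conditional mean $\eta$. Let $p(u)=u$ and $W=w(U)$. Since $\mathbb E_0(U\mid R)=\eta$, this model generates the data.

Given $U=0$ or $U=t$, the variable $\eta$ lies in $[0,t]$, and the two conditional distributions are ordered as in Appendix B.3. Given $U=u>t$, we have $\eta=u$. Hence Assumption 3 holds. The effect is

$$B\operatorname{Var}_0(U)=B\big[\operatorname{Var}_0(\eta)+\mathbb E_0\{\eta(t-\eta)_+\}\big].$$

It moves continuously from $\widetilde\theta$ at $t=0$ to $\theta^*$ at $t=1$. □

## C Proof of Theorem 3

In this appendix, $w(u):=1+\tau u$. Let $I_1,\dots,I_K$ be the brackets, each of length $h=2/K$. Let $F^{(k)}$ be the control distribution of $R$ given $U\in I_k$, and let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. Constants depend only on $(\tau,\sigma)$, and $K$ is large.

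Put $q_j(u):=u_+^{j+1}/(j+1)$, so that $g_0=q_0'$ and $g_1(u)=u+q_1'(u)$. Replacing $w$ by another likelihood ratio $W$ changes the effect by $\frac12\int_{-1}^1(W-w)g_j$.

### C.1 Lower Bound

1. *An oscillation.* Choose an integer $N\in[4\log_2K,\ 4\log_2K+2]$, odd if $j=0$ and even if $j=1$. Let

$$\zeta(x):=\operatorname{sign}\sin(N\arccos x)\ \text{ on }[-1,1],\qquad\zeta:=0\ \text{ elsewhere}.$$

This is the classical extremal function of $L_1$ polynomial approximation. It is orthogonal to all polynomials of degree at most $N-2$. Indeed, after substituting $x=\cos\alpha$, such a polynomial times $\sin\alpha$ is a combination of $\sin\alpha,\dots,\sin(N-1)\alpha$. The sine series of $\operatorname{sign}\sin N\alpha$ contains only frequencies divisible by $N$.

With $M=\lfloor N/2\rfloor$, integrating between sign changes gives

$$\int_0^1x^{j+1}\zeta(x)\,dx=\frac1{j+2}\sum_{|i|\le M}(-1)^i\cos^{j+2}\frac{i\pi}N.$$

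Expand the powers of the cosine, and use

$$\sum_{|i|\le M}(-1)^i\cos i\alpha=(-1)^M\,\frac{\cos\{(M+\frac12)\alpha\}}{\cos(\alpha/2)}.$$

The absolute value of the integral is then

$$\frac14\Big(\sec\frac\pi N-1\Big)\ \text{ if }j=0,\qquad\frac1{12}\Big(\tan\frac{3\pi}{2N}-3\tan\frac\pi{2N}\Big)\ \text{ if }j=1.$$

In both cases it is of exact order $N^{-(j+2)}$.

2. *A new treatment.* Let $\delta(u):=\tau\int_{-\infty}^u\zeta(4v)\,dv$ and $W:=w+\delta$. The function $\delta$ is supported on $[-\frac14,\frac14]$, satisfies $|\delta'|\le\tau$, and is orthogonal to polynomials of degree at most $N-3$. So $W$ is a positive, nondecreasing, $2\tau$-Lipschitz likelihood ratio. Integration by parts gives

$$\Big|\int\delta g_j\Big|=\Big|\int\delta q_j'\Big|=\tau4^{-(j+2)}\Big|\int\zeta q_j\Big|\ge\frac{1}{C(\log K)^{j+2}}.\tag{8}$$

3. *Its trace on the images.* Under the Gaussian sensor, replacing $w$ by $W$ adds

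$$Z(r):=\frac12\int\delta(u)\,\Phi\Big(\frac{u-r}\sigma\Big)du$$

to the treated survival function. Let $\delta_1(u):=\int_{-\infty}^u\delta$. It is supported on $[-\frac14,\frac14]$ and orthogonal to polynomials of degree at most $N-4$. Both $\delta$ and $\delta_1$ are bounded by one, and

$$Z(r)=-\frac12\int\delta_1(u)\phi_\sigma(r-u)\,du,\qquad Z'(r)=-\frac12\int\delta(u)\phi_\sigma(r-u)\,du.$$

For complex $z$ with $|z|=\frac12$, we have $|\phi_\sigma(r-z)|\le C\phi_\sigma(r)e^{|r|/(2\sigma^2)}$. In both integrals, subtract the Taylor polynomial of $u\mapsto\phi_\sigma(r-u)$ of degree $N-4$. Cauchy's estimates bound the remainder on $[-\frac14,\frac14]$, and give

$$|Z(r)|+|Z'(r)|\le C2^{-N}\phi_\sigma(r)e^{|r|/(2\sigma^2)}.$$

Fix a smooth $\beta:\mathbb R\to[0,1]$ that equals zero for $r\le-1$ and one for $r\ge1$. Put $Z_+:=\beta Z$ and $Z_-:=(1-\beta)Z$. Since $\phi_\sigma(r-u)=\phi_\sigma(r)e^{(ru-u^2/2)/\sigma^2}$ and $2^{-N}\le K^{-4}$,

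$$|Z_\pm(r)|+|Z_\pm'(r)|\le CK^{-4}\phi_\sigma(r-u)\quad\text{for all }r\text{ and all }\pm u\in[\tfrac12,1].\tag{9}$$

4. *A new sensor.* Define $b_+$ on $I_K$ and $b_-$ on $I_1$ by

$$\frac{4\pi}{\tau h^2}\sin\frac{2\pi(u-u_0)}h,$$

where $u_0$ is the left endpoint of the bracket. Set each to zero outside its bracket. Because $W=w$ on these brackets,

$$\int b_\pm=0,\qquad\frac12\int b_\pm W=-1,\qquad|b_\pm|+|b_\pm'|\le CK^3.$$

Define the sensor through its survival function,

$$S(r\mid u):=\Phi\Big(\frac{u-r}\sigma\Big)+b_+(u)Z_+(r)+b_-(u)Z_-(r).$$

By (9), both $-\partial_rS$ and, almost everywhere, $\partial_uS$ equal $\phi_\sigma(r-u)\{1+O(1/K)\}$, uniformly in $(r,u)$. Also $Z_\pm(r)\to0$ as $|r|\to\infty$, and $S$ is Lipschitz in $u$. For large $K$, therefore, $S$ is a survival function that increases in $u$. The same bounds show that its density is Lipschitz in $u$, uniformly in $r$ and $K$.

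5. *The data are unchanged.* Since $\int b_\pm=0$, each $F^{(k)}$ is unchanged. The treated survival function changes by $Z-Z_+-Z_-=0$. The new model is thus observationally equivalent to (6), and (8) proves the lower bound. □

### C.2 Upper Bound

Let $(W,Q)$ be any admissible model that generates the same data as (6). Let $\omega_k$ be the average of $W$ on $I_k$, with $\omega_0:=0$, and let $\overline W$ equal $\omega_k$ on $I_k$. Define $\nu:=\overline W-w$ on $[-1,1]$ and $\nu:=0$ elsewhere.

1. *Bracket averages are bounded.* The association inequality on $I_K$ gives $G(r,\infty)\ge\omega_KF^{(K)}(r,\infty)/K$. From (6), $G\le(2/K)\sum_kF^{(k)}$. For $k<K$, Gaussian tails give $F^{(k)}(r,\infty)/F^{(K)}(r,\infty)\to0$ as $r\to\infty$. Hence $\omega_K\le2$, and so $|\nu|\le2$.

Since $W\ge\omega_{k-1}$ on $I_k$,

$$\int|W-\overline W|=2\sum_k\int_{I_k}(\omega_k-W)_+\le2h\sum_k(\omega_k-\omega_{k-1})\le\frac8K.$$

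It therefore suffices to show that $|\int\nu g_j|\le C(\log K)^{-(j+2)}$.

2. *The Laplace transform is small on a half-line.* Let $\Lambda(z):=\int\nu(u)e^{zu}\,du$. This function is entire, and $|\Lambda(z)|\le4e^{|z|}$.

For $s\le0$, let $m_s(u):=\int e^{sr}Q(dr\mid u)$. It is positive and nonincreasing. Its average on $I_k$ is fixed by the data, and equals $e^{\sigma^2s^2/2}h^{-1}\int_{I_k}e^{su}du$. The two models also share $\int e^{sr}dG$. These facts give

$$e^{\sigma^2s^2/2}\Lambda(s)=\sum_k\int_{I_k}(\omega_k-W)\,m_s.$$

Each term is nonnegative by the association inequality, and at most $(\omega_k-\omega_{k-1})\,h\,e^{\sigma^2s^2/2+|s|}$. Hence

$$0\le\Lambda(s)\le4e^{|s|}/K\qquad(s\le0).$$

3. *It is small on a disc.* We use the two-constants theorem (Ransford, 1995, Section 4.3). Suppose a function is holomorphic on a bounded domain and continuous on its closure. Suppose its modulus is at most $C_0$ everywhere, and at most $C_0/K$ on a boundary set. Then its modulus at $z$ is at most $C_0K^{-\omega(z)}$, where $\omega(z)$ is the harmonic measure of that set.

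Apply this to the disc $\{|z|<2L\}$ slit along $[-2L,0]$, with $C_0=4e^{2L}$. The harmonic measure of the slit is positive and continuous, and tends to one at the slit. By compactness and scale invariance, it is at least an absolute constant $\gamma>0$ on $|z|\le L$. Taking $L:=(\gamma/4)\log K$ gives

$$|\Lambda(z)|\le\varepsilon:=4K^{-\gamma/2}\qquad(|z|\le L).$$

In particular, $\int u\,\nu(u)\,du=\Lambda'(0)=O(\varepsilon)$ by Cauchy's estimate. Moreover, let $\psi$ be any fixed Schwartz function whose Fourier transform is supported in $[-1,1]$. Parseval's identity gives

$$\sup_x\Big|\int\nu(u)\,\psi\{L(u-x)\}\,du\Big|=O(\varepsilon).\tag{10}$$

4. *Monotonicity bounds the local variation.* The distributional derivative $d\nu$ has three parts: the nonnegative measure $d\overline W$ on $(-1,1)$, the measure $-\tau\,du$ on $(-1,1)$, and atoms of size at most two at $\pm1$. Its total variation is at most eight.

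Fix an even Schwartz function $\chi$ whose Fourier transform is nonnegative, supported in $[-1,1]$, and equal to one near zero. Since $\chi(0)>0$, there are constants $C_1$ and $a\in(0,\frac12]$ such that $\psi(u):=C_1\chi(au)^2\ge1_{[-1,1]}(u)$. The Fourier transform of $\psi$ is also supported in $[-1,1]$.

Integration by parts and (10), applied to $\psi'$, give $\int\psi\{L(u-x)\}\,d\nu(u)=O(L\varepsilon)$. For $|x|\le\frac12$, the parts of $d\nu$ other than $d\overline W$ contribute $O(1/L)$ to this integral. Since $d\overline W\ge0$ and $L\varepsilon=O(1/L)$,

$$|d\nu|\big([x-1/L,\ x+1/L]\big)\le C/L\qquad(|x|\le\tfrac12).\tag{11}$$

5. *Conclusion.* The function $\chi$ has integral one and vanishing higher moments, so convolution with $\chi$ preserves polynomials. On each half-line, $q_j$ is a polynomial. Hence $E_j:=q_j-q_j*\chi$ is Lipschitz and decays faster than any power.

Let $\chi_L(u):=L\chi(Lu)$. By homogeneity, $(q_j-q_j*\chi_L)(u)=L^{-(j+1)}E_j(Lu)$. Integration by parts gives

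$$\int\nu q_j'=\int q_j'\,(\nu*\chi_L)-L^{-(j+1)}\int E_j(Lu)\,d\nu(u).$$

For the first term, (10) gives $|\nu*\chi_L|=O(L\varepsilon)$ everywhere. For $x\ge2$, the decay of $\chi$ gives $|\nu*\chi_L|(x)\le CL^{-5}(x-1)^{-6}$. The first term is therefore $O(L\varepsilon+L^{-5})$.

For the second term, cover $[-\frac12,\frac12]$ by intervals of length $1/L$, and combine (11) with the decay of $E_j$. Outside $[-\frac12,\frac12]$, use the decay of $E_j$ and the bound on total variation. This gives $\int|E_j(Lu)|\,|d\nu|(u)\le C/L$.

Thus $|\int\nu q_j'|\le CL^{-(j+2)}$. The linear part of $g_1$ contributes $O(\varepsilon)$ by Step 3. Every effect in $\Theta_{j,K}$ is therefore within $C(\log K)^{-(j+2)}$ of the effect in (6). □

## D Proof of Proposition 3

Condition on the training fold. By Hoeffding's inequality, each sample mean is within $\varepsilon_n$ of its expectation with probability at least $1-\alpha/6$. Work on the event that all six are.

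At the population means, the inequalities in Algorithm 1 are those in (3) multiplied by $\mu(1-\mu)$. Hence $\theta$ is retained.

Any retained $\vartheta$ satisfies the inequalities at a point within $2\varepsilon_n$ of the population means. Both sides of each inequality are Lipschitz on $[0,1]^6$ with an absolute constant, uniformly in $\vartheta\in[0,1]$. So $\vartheta$ satisfies the population inequalities up to an error $C\varepsilon_n$.

The coefficient of $\vartheta$ in the second inequality is $v$. In the first, it is

$$\max\{q(1-\mu),(1-q)\mu\}\ge\mu(1-\mu)\ge v.$$

Dividing by these coefficients proves the claim. □
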